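# An Approximation Scheme for Alarm Clustering When Root Causes Have Nearly Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Alarm clustering summarizes an intrusion detection log by a generalized alarm that is specific and matches many alarms. On arbitrary logs, the problem is hard even to approximate. We give an approximation scheme under an assumption that concerns only the root causes. Suppose that a generalized alarm matches a set of alarms due to $r$ root causes, and that within each root cause the attributes are nearly $O(\log(r/\varepsilon))$-wise independent. We find a generalized alarm that is at least as specific and matches as many alarms, up to an $\varepsilon$ fraction of the log. The rest of the log may be adversarial, and the taxonomies may be DAGs. The running time is polynomial for fixed $r$ and $\varepsilon$, with exponent $O(\log(r/\varepsilon))$. Under a noisy XOR hypothesis, the logarithmic order of independence is necessary even for one root cause. The result is theoretical: the constants are huge, and randomly generated alarms are shown to meet the assumption only in long logs.

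## 1. Introduction

Julisch [15] observed that a few root causes typically produce more than 90% of the alarms of an intrusion detection system. To expose them, he introduced *alarm clustering*: find a large set of alarms whose common generalization is as specific as possible. He proved the problem NP-complete and proposed a heuristic, for which he gave no guarantee.

His hardness proof makes no use of his observation. This paper asks whether the presence of a few root causes makes the problem tractable. In our model, a root cause fills in the attributes of an alarm nearly independently, according to unknown distributions. We assume nothing about the other alarms, since an attacker may control them.

By way of illustration, suppose that the attributes are thousands of binary features. A faulty server accounts for 1% of the log. Each of its alarms shows a few features, drawn from an unknown half of all features. The desired generalized alarm permits exactly that half. No single alarm reveals much of it, and an attacker can add alarms until all features are equally frequent.

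The contribution of this paper is threefold.

- For root causes with nearly independent attributes, we compute a generalized alarm with no loss in specificity and an arbitrarily small loss in size (Theorem 1). Any additive measure of specificity is allowed, on trees or DAGs. Support for DAGs is a direction left open in [15].
- Under the same assumption, we approximate Julisch's own objective on trees, and we summarize a log by few generalized alarms (Corollaries 1 and 2).
- We show that the loss in size is necessary unless P = NP, and that the order of independence is necessary under a noisy XOR hypothesis (Theorem 2).

### 1.1. Related Work

Alarm clustering contains Minimum $k$-Union. Let the sets be alarms and the elements be attributes with flat taxonomies. Give an alarm a private value for each element of its set, and the value 0 elsewhere. The dissipation (Section 2.1) of two or more alarms is then the size of the union. For $N$ sets, the best approximation ratio we know of is $O(N^{1/4+\varepsilon})$ [5]. Khot and Saket [16] rule out every constant ratio unless NP has subexponential algorithms. This holds even if the cluster is a constant share of the log and half of its size may be lost. So some assumption is needed.

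The classical approximation schemes for dense problems [2, 13, 14] need constraints of bounded arity and density of the whole instance. Feige and Seltser [10] find a nearly complete subgraph when a large clique is present, which resembles our problem for alarms with two features each. We allow unbounded arity and restrict only the alarms being sought.

If the *entire* log comes from $r$ fully independent root causes, one can first learn the mixture. The algorithms of [11, 4] do so with an exponent polynomial in $r$. List-decodable estimation [3, 7] tolerates an adversarial majority, but it locates a root cause only up to an error that does not tend to zero. To our knowledge, no earlier algorithm has our guarantee.

Several of our tools are borrowed:

- Stage 1 adapts the filter [6] and the multi-filter [7].
- Stage 2 is outlier removal for polynomials, as in [8].
- The reduction of a tensor to its large singular directions follows [13, 14].
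- Truncated inclusion–exclusion under limited independence follows [17].
- The rounded dynamic program is of the kind used for approximate Pareto sets [18].

The main new step is Stage 3. There, candidate solutions act as tests that clean the log, until a few moments determine how many alarms a candidate matches.

### 1.2. Paper Overview

Section 2 defines the model and states the theorems. Section 3 presents and analyzes the algorithm. Section 4 applies it to alarm handling, and Section 5 concludes. Appendix A proves the lower bounds.

## 2. A Framework for Root Causes and Clusters

### 2.1. Notation

There are $n$ attributes. Attribute $i$ takes values in a set $\Sigma_i$ of size at most $q$. An *alarm* is a tuple $x\in\prod_i\Sigma_i$, and a *log* $\mathcal L$ is a sequence of $N$ alarms. Equal alarms at different positions count separately.

The *taxonomy* $\mathcal T_i$ is a finite set of nodes. Each node $v$ stands for a subset of $\Sigma_i$ and has a real cost $c_i(v)$. We need no relation among these subsets, so trees and DAGs are special cases. A *generalized alarm* $g$ selects one node $g_i$ per attribute and has cost $\sum_i c_i(g_i)$. We write
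$$Y_g(x)=\#\{i: x_i\notin g_i\},$$
and say that $g$ *matches* $x$ if $Y_g(x)=0$. Lower cost means more specific. For example, if $c_i(v)=\log|v|$, the cost is the logarithm of the number of tuples matched.

For trees, let $\delta(x,g)$ be the total length of the paths from the $x_i$ up to the $g_i$. The *cover* of a set $C$ of alarms is its most specific common generalization. The *dissipation* $\Delta(C)$ is the average of $\delta(x,\mathrm{cover}(C))$ over $x\in C$. Julisch's problem is to minimize $\Delta(C)$ subject to $|C|\ge\mathit{min\_size}$.

We count operations on real numbers, and treat square roots and symmetric eigendecomposition as polynomial-time primitives.

### 2.2. Regular Sets of Alarms

**Definition 1.** A distribution $R$ on alarms is *$t$-independent* if, for every set $S$ of at most $t$ attributes, its marginal on $S$ is within $\ell_1$-distance $(2nq)^{-2t}$ of the product of its marginals $R_i$, $i\in S$. A set $I\subseteq\mathcal L$ is *$t$-regular* if there is a $t$-independent $R$ such that every tuple $x$ occurs at most $N\cdot R(x)$ times in $I$.

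Subsets of regular sets are regular. The definition involves no randomness, but random root causes satisfy it.

**Lemma 1.** Let $I$ consist of at least $(2nq)^{7t}\ln(2/\eta)$ independent draws from a distribution with $t$-wise independent attributes. With probability at least $1-\eta$, the empirical distribution of $I$ is $t$-independent. In that case, $I$ is $t$-regular in every log that contains it.

*Proof.* There are at most $(2nq)^t$ events of the form $x_S=a$ with $|S|\le t$. By Hoeffding's inequality, with probability at least $1-\eta$ all their frequencies are within $\xi=(2nq)^{-3t}$ of their probabilities. The distance in Definition 1 is then at most $(q^t+tq)\xi\le(2nq)^{-2t}$. □

Thus an attacker may inspect the alarms of the root causes before adding any number of others.

### 2.3. Main Results

**Theorem 1.** For $r\ge1$ and $0<\varepsilon\le1/2$ there are an integer $t=t(r,\varepsilon)=O(\log(r/\varepsilon))$ and a deterministic algorithm with the following property. Given a log and taxonomies, it outputs a list of generalized alarms in time
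$$f(r,\varepsilon)\cdot(2nq)^{O(t)}\cdot\mathrm{poly}\Big(N,\sum_i|\mathcal T_i|\Big),$$
where $f$ is computable. Let $C\subseteq\mathcal L$ be any union of $r$ sets that are $t$-regular, and let $g^*$ match every alarm of $C$. Then the list contains a $g$ such that

1. $\mathrm{cost}(g)\le\mathrm{cost}(g^*)$, and
2. in every prefix $\mathcal L'$ of the log, $g$ matches at least $|C\cap\mathcal L'|-\varepsilon N$ alarms.

Taking $\mathcal L'=\mathcal L$ gives the basic guarantee. Given a cost budget, one simply returns the affordable member of the list that matches the most alarms. Proper prefixes are used in Section 4.

**Theorem 2.** Let $r=1$ and $q=2$.

(a) Unless P = NP, no algorithm achieves the guarantee of Theorem 1 in time polynomial in the input size and $1/\varepsilon$, whatever $t$ is.

(b) Under the noisy XOR hypothesis of Appendix A, there is a $c'>0$ with the following property. For every sufficiently small fixed $\varepsilon$ that is a power of two, no polynomial-time algorithm achieves the guarantee with $t\le c'\log(1/\varepsilon)$.

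*Proof.* See Appendix A. □

## 3. Algorithm for Alarm Clustering

The algorithm puts weights on the alarms and lowers them repeatedly. Stages 1 and 2 isolate one root cause well enough that the moments of $Y_g$ depend on only a few additive statistics of $g$. A dynamic program then finds a cheap $g$ with the same moments as $g^*$. Stage 3 ensures that equal moments imply nearly equal numbers of matched alarms.

### 3.1. Weights and Filters

Set
$$\alpha=\frac{\varepsilon}{3r},\quad \theta=\frac{\alpha^2}{128},\quad \kappa=\frac{22}{\theta^3},\quad k=\Big\lceil\log_2\frac{10}{\alpha\theta}\Big\rceil,\quad T=400k,\quad t=2T.$$
From now on, a *constant* is a number computable from $r$ and $\varepsilon$.

A *weighting* is a map $w:\mathcal L\to[0,1]$. We write $w[\varphi]=\frac1N\sum_{x\in\mathcal L}w(x)\varphi(x)$ and $|w|=w[1]$. Sets of alarms and events are identified with their indicators.

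To *filter* $w$ by a score $\varphi\ge0$ with cap $M$ is to multiply $w$ by $1-\min(\varphi,M)/M$. If no cap is named, $M$ is the maximum of $\varphi$ on the support of $w$. In that case at least one alarm leaves the support.

For the analysis of Stages 1 and 2, fix a $t$-regular set $I$ with $|I|\ge\alpha N$, all of whose alarms are matched by $g^*$. Let $R$ witness its regularity, and let $P=\prod_iP_i$ be the product of the marginals of $R$. Suppose that $\varphi\ge0$ is a sum of functions of at most $t$ attributes each, whose maximum absolute values add up to at most $\Gamma$. Then
$$I[\varphi]\le \mathbb E_R\varphi\le\mathbb E_P\varphi+\Gamma(2nq)^{-2t}.\tag{1}$$
This is our only use of regularity.

### 3.2. Stage 1: Linear Statistics

For the current weighting, let $Q_i(a)=w[x_i=a]/|w|$ and $Q=\prod_iQ_i$. Let $H_i$ be the space of mean-zero functions in $L^2(Q_i)$, and let $H=\bigoplus_iH_i$. We regard $h\in H$ as the function $h(x)=\sum_ih_i(x_i)$. Note that $w[h]=0$.

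Stage 1 starts from $w\equiv1$. As long as some unit vector $h\in H$ has $w[h^2]>\kappa$, it computes
$$z_-=\min\{z:w[h\le z]\ge\alpha/4\},\qquad z_+=\max\{z:w[h\ge z]\ge\alpha/4\}$$
and takes one of two steps:

- If $z_+-z_-\le2/\theta$, it filters by $(h-z_-)^2$.
- Otherwise it branches. One branch sets $w=0$ where $h\ge z_+$, and the other sets $w=0$ where $h\le z_-$.

After each step, $Q$ and $H$ are recomputed, and a branch with $|w|<\alpha/2$ is abandoned. A path has at most $N$ steps, of which at most $4/\alpha$ are branchings.

For the analysis, call a value $a$ of attribute $i$ *scarce* if
$$w[x_i=a]<\theta\big(P_i(a)+1/(nq)\big).$$
Scarce values remain scarce. All other values satisfy
$$P_i(a)\le Q_i(a)/\theta,\qquad Q_i(a)\ge\theta/(nq).\tag{2}$$
Let $\Lambda$ be the sum of $P_i(a)$ over all scarce pairs $(i,a)$. Let $J$ be the set of alarms of $I$ with no scarce value. Let $h^\circ$ arise from $h$ by setting each $h_i$ to zero on scarce values. A filtering step is *safe* if $J[\varphi]\le\theta\, w[\min(\varphi,M)]$.

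When Stage 1 ends, we freeze $Q$, $H$, the scarce values and $J$. We put $\mu(g)=\mathbb E_QY_g$.

**Lemma 2.** Some branch of Stage 1 ends with the following properties.

(a) $I[1-w]\le\alpha/2$, and this remains true after any further safe steps.

(b) $\Lambda+1\le16/\alpha$.

(c) $|\mathbb E_Ph^\circ|\le B:=1/\theta+\sqrt{4\kappa/\alpha}$ for every unit $h\in H$.

(d) $\mu(g^*)\le\mu_0:=2\kappa/\alpha$.

*Proof.* We maintain $I[1-w]\le\alpha/2$ by induction. While it holds, $\rho:=I[w]\ge\alpha/2$.

*Scarce values.* Let $X$ count the scarce values of an alarm. Then $w[X]\le\theta(\Lambda+1)$. By (1), $I[(X-\Lambda)^2]\le\Lambda+1$. Cauchy–Schwarz gives
$$\rho\Lambda\le\theta(\Lambda+1)+\sqrt{\rho(\Lambda+1)}.$$
Since $\theta\le\rho/2$, the number $z=\rho(\Lambda+1)$ satisfies $z/2\le1+\sqrt z$. So $z<8$, which gives (b). Now count each alarm of $I\setminus J$ with the weight it had when it first contained a scarce value. In units of $N$, the total is at most $\theta(\Lambda+1)\le\alpha/8$.

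*Concentration.* Let $h$ be a unit vector and $c=\mathbb E_Ph^\circ$. By (2), $\mathrm{Var}_P(h^\circ)\le1/\theta$ and $|h_i^\circ|\le\sqrt{nq/\theta}$. As $h=h^\circ$ on $J$, inequality (1) with $\Gamma=4n^3q/\theta$ gives
$$J[(h-c)^2]\le2/\theta,\qquad J[\,|h-c|>1/\theta\,]\le2\theta.$$
Since $J[w]\ge3\alpha/8$, we obtain
$$w[\,|h-c|\le1/\theta\,]>\alpha/4.\tag{3}$$
Hence $z_--1/\theta\le c\le z_++1/\theta$.

*The next step.* If $z_+-z_-\le2/\theta$, then $|c-z_-|\le3/\theta$, so $J[(h-z_-)^2]\le22/\theta^2=\theta\kappa$. Also $w[(h-z_-)^2]\ge w[h^2]>\kappa$. The step is therefore safe. Otherwise, follow the branch that deletes the end farther from $c$. It removes weight at most $2\theta$ from $J$.

*Total loss.* A safe step removes from $J$ at most $\theta$ times the weight that it removes overall. All safe steps together thus remove at most $\theta$ from $J$. Branchings remove at most $(4/\alpha)2\theta=\alpha/16$ from $J$. Alarms that have left $J$ lose at most $\alpha/8$ afterwards. The sum is below $\alpha/2$, which completes the induction and proves (a).

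At the end, $w[h^2]\le\kappa\|h\|^2$ for all $h\in H$. Together with (3), this gives (c). For (d), let $\mu=\mu(g^*)$. The function $Y_{g^*}-\mu$ lies in $H$, has squared norm at most $\mu$, and equals $-\mu$ on $I$. Thus $(\alpha/2)\mu^2\le\kappa\mu$. □

### 3.3. Stage 2: Polynomials

A *polynomial* is a sum of functions of at most $T$ attributes each. On the support of $Q$, it has an orthogonal expansion $p=\sum_{|S|\le T}p_S$ with $p_S\in\bigotimes_{i\in S}H_i$. Let $\|p\|^2=\mathbb E_Qp^2$ and $K=(2/\theta)^T(e^{B^2}+1)$.

Stage 2 filters by $p^2$ as long as some polynomial has $w[p^2]>(K/\theta)\|p\|^2$. This is an eigenvalue test in dimension at most $(2nq)^T$. After at most $N$ steps,
$$w[p^2]\le(K/\theta)\|p\|^2\quad\text{for every polynomial }p.\tag{4}$$
Every smaller weighting inherits (4).

**Lemma 3.** On the branch of Lemma 2, $J[p^2]\le K\|p\|^2$ for every polynomial $p$. Hence all steps of Stage 2 are safe.

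*Proof.* Let $e_i(a)\in H_i$ represent evaluation at $a$ if $a$ is not scarce, and let it be $0$ otherwise. On $J$, the polynomial $p$ equals
$$p^\circ(x)=\sum_S\Big\langle p_S,\bigotimes_{i\in S}e_i(x_i)\Big\rangle.$$
Write $e_i=\bar e_i+\xi_i$, where $\bar e_i=\mathbb E_{P_i}e_i$. Lemma 2(c) says that $\sum_i\|\bar e_i\|^2\le B^2$. By (2), the covariance of $\xi_i$ under $P_i$ has operator norm at most $1/\theta$.

Expand $p^\circ$ and group the terms by the set $U$ of attributes that contribute a factor $\xi_i$. Different groups are orthogonal under $P$. Therefore
$$\mathbb E_P(p^\circ)^2\le\theta^{-T}\sum_U\Big(\sum_{S\supseteq U}\|p_S\|\prod_{i\in S\setminus U}\|\bar e_i\|\Big)^2\le\theta^{-T}e^{B^2}\sum_U\sum_{S\supseteq U}\|p_S\|^2\le(2/\theta)^Te^{B^2}\|p\|^2.$$
The second step uses Cauchy–Schwarz and $\prod_i(1+\|\bar e_i\|^2)\le e^{B^2}$.

By (2), the term of $p^\circ$ indexed by $S$ is at most $(nq/\theta)^{T/2}\|p_S\|$ in absolute value. There are at most $(2n)^T$ terms. So (1) applies to $(p^\circ)^2$ with $\Gamma=(2n^2q/\theta)^T\|p\|^2$, and its error term is at most $\theta^{-T}\|p\|^2$. □

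### 3.4. Representative Generalized Alarms

We now combine root causes. Take at most $r$ results $(w_j,Q^j)$ of Stage 2, with repetitions allowed, and write $\mu^j(g)=\mathbb E_{Q^j}Y_g$. To avoid counting an alarm twice, put
$$\tilde w_j=\max_{j'\le j}w_{j'}-\max_{j'<j}w_{j'},$$
where an empty maximum is $0$. Then $0\le\tilde w_j\le w_j$ and $\sum_j\tilde w_j=\max_jw_j$.

Cut the log into at most $\lceil1/\alpha\rceil$ consecutive blocks of at most $\lceil\alpha N\rceil$ alarms. Let $\mathcal W_j$ consist of $w_j$ and the restrictions of $\tilde w_j$ to the prefixes made of whole blocks. This is a constant number of weightings, and each satisfies (4) with respect to $Q^j$.

**Lemma 4.** For every constant $\zeta>0$, one can compute a list of at most $c(\log 2n)^c$ *representatives*, where $c$ is a constant, with the following property. If $\mu^j(g^*)\le\mu_0$ for all $j$, then some representative $g$ satisfies $\mathrm{cost}(g)\le\mathrm{cost}(g^*)$ and, for all $j$,
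$$\mu^j(g)\le\mu_0+1,\qquad \Big|u\Big[\tbinom{Y_g}{s}\Big]-u\Big[\tbinom{Y_{g^*}}{s}\Big]\Big|\le\zeta\quad(u\in\mathcal W_j,\ 0\le s\le T).$$
The computation takes time within the bound of Theorem 1.

*Proof.* Fix $j$ and $u\in\mathcal W_j$, and drop the index $j$. For a generalized alarm $g$, write
$$\mathbf 1[x_i\notin g_i]=\mu_i+y_i(x_i),\qquad \mu_i=Q_i(\Sigma_i\setminus g_i),\quad y_i\in H_i.$$
For $l\le T$, define $\pi_l=\sum_i\mu_i^l$ (with $l\ge1$) and $v_l=(\mu_i^ly_i)_i\in H$ (with $l\ge0$). Then $\pi_l\le\mu(g)$ and $\|v_l\|^2\le\mu(g)$.

*Moments as tensors.* Define symmetric tensors $A_s\in H^{\otimes s}$ by $A_0=|u|$ and
$$\langle A_s,h^1\otimes\dots\otimes h^s\rangle=u\Big[\sum_{i_1,\dots,i_s\text{ distinct}}h^1_{i_1}(x_{i_1})\cdots h^s_{i_s}(x_{i_s})\Big].$$
For any tensor $Z$, the number $\langle A_s,Z\rangle$ is $u[p]$ for a polynomial with $\|p\|^2\le s!\,\|Z\|^2$. So (4) and Cauchy–Schwarz give $\|A_s\|^2\le s!\,K/\theta$.

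As formal power series in $\lambda$,
$$\sum_s\tbinom{Y_g}{s}\lambda^s=\prod_i(1+\lambda\mu_i)\prod_i\Big(1+\frac{\lambda y_i}{1+\lambda\mu_i}\Big).$$
Applying $u[\cdot]$ yields, modulo $\lambda^{T+1}$,
$$\sum_su\Big[\tbinom{Y_g}{s}\Big]\lambda^s=\exp\Big(-\sum_{l\ge1}\frac{(-\lambda)^l\pi_l}{l}\Big)\sum_s\frac{\lambda^s}{s!}\Big\langle A_s,\Big(\sum_{l\ge0}(-\lambda)^lv_l\Big)^{\otimes s}\Big\rangle.$$
Thus each required moment is a fixed polynomial expression in the numbers $\pi_l$ and $\langle A_s,v_{l_1}\otimes\dots\otimes v_{l_s}\rangle$. These numbers are bounded by a constant when $\mu(g)\le\mu_0+1$. It suffices to match each of them to within a small constant. Matching $\pi_1$ also secures $\mu(g)\le\mu_0+1$.

*Few directions matter.* View each $A_s$ with $s\ge1$ as a matrix whose rows are indexed by its first factor. Let $E\subseteq H$ be spanned by the left singular vectors with singular value at least $\zeta'$, taken over all $s\le T$ and $u\in\mathcal W_j$. Here $\zeta'$ is a small constant. The bound on $\|A_s\|$ shows that $E$ has constant dimension. If $\Pi$ projects onto $E$, then
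$$|\langle A_s,h\otimes Z\rangle|\le(\|A_s\|\,\|\Pi h\|+\zeta'\|h\|)\,\|Z\|.$$
By symmetry, we can exchange the factors $v_l$ one at a time. It therefore suffices to match, to within a small constant, the $\pi_l$ and the coordinates of the $\Pi v_l$ in an orthonormal basis of $E$.

*Dynamic program.* Over all $j$, this is a constant number of statistics. Each is a sum over the attributes, whose $i$-th term depends only on $g_i$ and has absolute value at most 1. For $g^*$, the absolute values add up to at most $\mu_0$. For the coordinates of $\Pi v_l$, this follows from Cauchy–Schwarz.

Split each term into its positive and negative parts, and add $1/n$ to both. We obtain vectors $\sigma_i(g_i)\in[1/n,2]^d$, with $d$ constant, such that every coordinate of $\sum_i\sigma_i(g_i^*)$ is at most $\mu_0+1$. It is enough to match this sum coordinatewise within a factor $e^{\pm\gamma}$, for a small constant $\gamma$.

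Put the attributes at the leaves of a binary tree with $D=\lceil\log_2n\rceil+1$ levels. At a leaf, consider all nodes of the taxonomy. At an inner vertex, consider all combinations of the partial solutions kept by its two children. In both cases, keep one cheapest partial solution per cell of a geometric grid of ratio $e^{\gamma/D}$ on $[1/n,2n]^d$.

By induction, a vertex on level $l$ keeps a partial solution that costs no more than the restriction of $g^*$ and whose sum agrees with it within $e^{\pm l\gamma/D}$. The grid has $O(D\log(2n)/\gamma)^d$ cells. Output the solutions kept at the root. □

### 3.5. Stage 3: Testing the Representatives

Equal moments do not yet imply that $g$ and $g^*$ match equally many alarms. Inclusion–exclusion can be truncated at order $T$ only if the $T$-th moment is small. Stage 3 enforces this.

Let $m_0=16/\alpha+(\mu_0+1)/\theta$. A *test* consists of an index $j$, a representative $g$ with $\mu^j(g)\le\mu_0+1$, an integer $1\le m\le m_0$, and one of the following pairs $(\varphi,\tau)$:
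$$\varphi_1=(Y_g-m)^{2k},\quad\tau_1=2\big(30k(m+k)\big)^k;\qquad\quad\varphi_2=\tbinom{Y_g}{T},\quad\tau_2=\frac{m^T}{T!}+2^{-T}.$$
The test *fires* if $w_j[\varphi]>2\tau/\theta$.

Stage 3 computes the representatives and adds them to the output. For each test that fires, it opens a branch, filters $w_j$ by $\varphi$ with a constant cap $M$, and repeats Stage 3 on the new weightings. The $Q^j$ stay fixed.

**Lemma 5.** The constant $M$ can be chosen so that Stage 3 has constant recursion depth. Moreover, suppose that $(w_j,Q^j)$ descends from the branch of Lemma 2 for $I$. Then $m=\lfloor\mathbb E_PY_g\rfloor+1$ is at most $m_0$, and a firing test with this $m$ gives a safe step.

*Proof.* Under $Q^j$, the variable $Y_g$ is a sum of independent indicators with mean at most $\mu_0+1$. So $\|\varphi\|$ is bounded by a constant, and by (4) so is $w_j[\varphi^2]$. Choose $M$ so that $w_j[\varphi^2]/M\le2^{-T}/\theta$ for every test. Since $\tau\ge2^{-T}$, a firing test has
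$$w_j[\min(\varphi,M)]\ge w_j[\varphi]-w_j[\varphi^2]/M\ge\tau/\theta.$$
Each step therefore removes weight at least $2^{-T}/(\theta M)$, which bounds the depth.

By (2), $\mathbb E_PY_g\le\Lambda+\mu^j(g)/\theta$, so $m\le m_0$. For safety, it remains to show $I[\varphi]\le\tau$.

For $\varphi_2$, independence gives $\mathbb E_P\varphi_2\le m^T/T!$. Apply (1) with $\Gamma=n^T$.

For $\varphi_1$, the usual exponential moment bound gives $\mathbb E_P\cosh(\lambda(Y_g-m))\le e^{\lambda^2m+1}$ for $0\le\lambda\le1$. Take $\lambda^2=k/(m+k)$ and use $z^{2k}\le(2k)^{2k}\cosh z$. This gives
$$\mathbb E_P\varphi_1\le e\big(4ek(m+k)\big)^k\le\big(30k(m+k)\big)^k.$$
Apply (1) with $\Gamma=(2n+1)^{2k}$. □

### 3.6. Proof of Theorem 1

The algorithm runs Stages 1 and 2 on all branches. It then runs Stage 3 on every tuple of at most $r$ results. It also outputs a cheapest generalized alarm.

Stage 1 has a constant number of results. Stage 3 has constant depth and at most $c(\log2n)^c$ branches per step, for a constant $c$. Any constant power of $\log2n$ is at most a constant times $n$. This gives the stated running time.

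Write $C$ as a disjoint union of $t$-regular sets $I_j$, and discard those with fewer than $\alpha N$ alarms. If none remains, the cheapest generalized alarm suffices. Otherwise, for each remaining $I_j$, take the branch of Lemma 2 and run Stage 2 on it. Let $P^j$ be the product distribution associated with $I_j$.

In Stage 3, let $g$ be the current representative of $g^*$, which exists by Lemmas 2(d) and 4. Put $m_j=\lfloor\mathbb E_{P^j}Y_g\rfloor+1$. If a test with data $(j,g,m_j)$ fires, follow it. All steps on this path are safe, by Lemmas 3 and 5. Hence $I_j[1-w_j]\le\alpha/2$ throughout. As the depth is bounded, the path reaches a point where no such test fires. We show that the representative $g$ at this point is the required one.

*The numbers $m_j$ are small.* The function $(Y-m)^{2k}$ is a linear combination of the $\binom Ys$, $s\le2k$, with coefficients bounded by a constant. Choose $\zeta\le\alpha/(4T+4)$ so small that replacing $g$ by $g^*$ changes $w_j[\varphi_1]$ by at most 1. Since $Y_{g^*}=0$ on $I_j$, we have, with $m=m_j$,
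$$\frac\alpha2\,m^{2k}\le w_j[(Y_{g^*}-m)^{2k}]\le\frac{2\tau_1}{\theta}+1\le\frac5\theta\big(30k(m+k)\big)^k.$$
As $2^k\ge10/(\alpha\theta)$, it follows that $m^2\le60k(m+k)$. So $m\le61k$.

*The $T$-th moments are small.* Now $m^T/T!\le(em/T)^T\le2^{-T}$. The second test does not fire, so
$$w_j\Big[\tbinom{Y_g}{T}\Big]\le4\cdot2^{-T}/\theta\le\alpha/8.$$
For $g^*$, the same bound holds with an additional $\zeta$.

*The counts agree.* For integers $Y\ge0$, Bonferroni's inequalities give
$$\Big|\mathbf 1[Y=0]-\sum_{s<T}(-1)^s\tbinom Ys\Big|\le\tbinom YT.$$
Every $u\in\mathcal W_j$ satisfies $u\le w_j$. Therefore
$$\big|u[Y_g=0]-u[Y_{g^*}=0]\big|\le(T+1)\zeta+\alpha/4\le\alpha/2.$$

Let $\mathcal L'$ be a prefix made of whole blocks. Sum the last inequality over the restrictions of the $\tilde w_j$ to $\mathcal L'$, and use $\sum_j\tilde w_j=\max_jw_j\le1$. The number of alarms of $\mathcal L'$ matched by $g$ is at least
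$$\sum_{x\in\mathcal L':\,Y_{g^*}(x)=0}\max_jw_j(x)-\frac{r\alpha N}{2}\ \ge\ \sum_j|I_j\cap\mathcal L'|-r\alpha N.$$
The discarded sets hold at most $r\alpha N$ alarms. Shortening an arbitrary prefix to whole blocks loses at most $\alpha N$ more. The total loss is at most $3r\alpha N=\varepsilon N$. □

## 4. Application to Alarm Handling

### 4.1. Results

We first return to the problem of [15]. The *depth* of an alarm or generalized alarm is the sum of the depths of its nodes.

**Corollary 1.** Let the taxonomies be trees, and fix $r$, $\varepsilon\le1/2$ and $\beta\in(0,1]$. Given $\mathit{min\_size}\ge\beta N$, one can find in polynomial time a cluster $C'$ with the following property. If $C$ is a union of $r$ sets that are $t(r,\varepsilon\beta)$-regular and $|C|\ge\mathit{min\_size}$, then
$$|C'|\ge(1-\varepsilon)\,\mathit{min\_size},\qquad\Delta(C')\le\Delta(C)/(1-\varepsilon).$$
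If all alarms have the same depth, then $\Delta(C')\le\Delta(C)$.

*Proof.* Sort the log by decreasing depth, and let each node cost minus its depth. Then $\delta(x,g)=\mathrm{depth}(x)+\mathrm{cost}(g)$ whenever $g$ matches $x$. To sort by increasing distance from a fixed $g$, reverse this order, so that the shallowest alarms come first. We use the reversed order from here on.

Apply Theorem 1 with accuracy $\varepsilon\beta$ and $g^*=\mathrm{cover}(C)$. Put $b=\lfloor\varepsilon\beta N\rfloor\le\varepsilon\,\mathit{min\_size}$. By the prefix guarantee, the $l$-th alarm matched by $g$ comes no later than the $(l+b)$-th alarm of $C$. Its distance from $g$ is thus at most the distance of that alarm from $g^*$.

So the first $|C|-b$ alarms matched by $g$ have total distance at most $|C|\Delta(C)$ from $g$. Their average distance is at most $\Delta(C)/(1-\varepsilon)$. Keeping only the first $\lceil(1-\varepsilon)\mathit{min\_size}\rceil$ of them cannot raise the average, and neither can replacing $g$ by their cover. If all depths are equal, every one of these distances is at most $\Delta(C)$.

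The algorithm forms this cluster for every $g$ in the list that matches enough alarms, and returns one of least dissipation. □

If the whole log is a union of $r$ such regular sets, then every $C$ qualifies, including the optimal cluster. By Lemma 1, this holds with high probability when the log comes from $r$ root causes that have independent attributes and each emit sufficiently many alarms.

An analyst usually wants several generalized alarms that together explain most of the log.

**Corollary 2.** Fix $r$ and $\varepsilon\le1/2$, and allow arbitrary taxonomies. Suppose that $I_1,\dots,I_r$ are $t(1,\varepsilon/2r)$-regular and that each is matched by a generalized alarm of cost at most $b$. Given $b$, one can find in polynomial time at most $\lceil2r\ln(1/\varepsilon)\rceil$ generalized alarms of cost at most $b$ that together match at least $|\bigcup_jI_j|-\varepsilon N$ alarms.

*Proof.* In each round, move the unmatched alarms to the front and apply Theorem 1 with parameters $1$ and $\varepsilon/2r$. Select the member of cost at most $b$ that matches the most unmatched alarms.

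Let $Z$ be $|\bigcup_jI_j|$ minus the number of alarms matched so far. If $Z>\varepsilon N$, some $I_j$ has at least $Z/r$ unmatched alarms. The round then gains at least $Z/r-\varepsilon N/2r\ge Z/2r$. Since $Z\le N$ initially, the stated number of rounds suffices. □

### 4.2. Discussion

The guarantee concerns how many alarms are matched, not which ones. An attacker can imitate a root cause exactly, and the log then cannot tell the two apart. A generalized alarm must still be examined before it is used to discard anything.

The algorithm is not practical. The function $f$, the constant in $t$ and the log length in Lemma 1 are all very large, and we report no experiments. The theorem shows that the hardness of approximation disappears when root causes have nearly independent attributes, whatever else the log contains.

## 5. Conclusion & Future Work

We have shown that alarm clustering has an approximation scheme, with a small loss in cluster size, when the cluster is a constant share of the log and comes from a fixed number of regular root causes. Logarithmic-order independence suffices. Under the noisy XOR hypothesis, it is also necessary. Two questions remain open:

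- How slowly can $f(r,\varepsilon)$ grow?
- Can Corollary 2 be achieved with exactly $r$ generalized alarms?

## A. Proof of the Lower Bounds

In both parts, every attribute is binary and has two nodes: $\{0\}$ of cost 0 and $\{0,1\}$ of cost 1. We identify an alarm with its set of ones. A generalized alarm is then a set $U$ of attributes. It costs $|U|$ and matches the subsets of $U$.

**Proof of Theorem 2(a).** We pad the reduction from CLIQUE in [15].

1. Given a graph and an integer $\ell\ge3$, add $2\ell^2$ disjoint edges on new vertices. This creates no $\ell$-clique.
2. Let the vertices be the attributes and the edges be the alarms. Then $N\ge2\ell^2$.
3. Suppose that there is an $\ell$-clique. Let $R$ include each of its vertices independently with probability $2/\ell$, and no other vertex. Each edge of the clique has probability
$$(2/\ell)^2(1-2/\ell)^{\ell-2}\ge4e^{-2}/\ell^2\ge1/N.$$
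So the edges of the clique are $t$-regular for every $t$.
4. With $\varepsilon=1/(2N)$, the list must contain a set of at most $\ell$ vertices that spans $\binom\ell2$ edges. Such a set is an $\ell$-clique. □

For part (b), we use the following assumption. Assumptions of this type go back to [9, 1]. The lower bounds of [12] for statistical algorithms support it up to about $n^{\ell/2}$ equations.

**Noisy XOR hypothesis.** There is a $c>0$ such that the following holds for every sufficiently large fixed $\ell$. Consider $N=\lceil n^{c\ell}\rceil$ equations $z_{i_1}\cdots z_{i_\ell}=b$ over $\{\pm1\}$, on independent uniformly random $\ell$-sets of $n$ variables. In the *null* case, the right-hand sides are independent and uniform. In the *planted* case, each is independently correct with probability $3/4$ for a hidden uniform assignment. No randomized polynomial-time algorithm tells the two cases apart with error probability tending to zero.

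**Proof of Theorem 2(b).** The encoding by literals is that of Feige [9]. Let $\varepsilon=2^{-\ell}/8$ and $t=\lfloor c\ell/8\rfloor$, so that $t=\Omega(\log(1/\varepsilon))$. All high-probability statements refer to $n\to\infty$.

1. Take the $2n$ literals $(i,\pm1)$ as attributes. For each equation, choose signs $s_1,\dots,s_\ell$ uniformly subject to $s_1\cdots s_\ell=b$. Add the alarm $\{(i_1,s_1),\dots,(i_\ell,s_\ell)\}$ to the log.

2. In the null case, an alarm is uniform among $2^\ell\binom n\ell$ possibilities. A set of at most $n$ literals thus matches it with probability at most $2^{-\ell}$. We may assume $N\ge n^2$. By Hoeffding's inequality and a union bound over $4^n$ sets, with high probability no such set matches more than $\frac98\,2^{-\ell}N$ alarms.

3. In the planted case, let $g^*$ be the set of the $n$ true literals, and let $I$ be the set of alarms that it matches. With high probability, $|I|=(\frac32+o(1))2^{-\ell}N$. Given their number, these alarms are independent uniform $\ell$-subsets of $g^*$.

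4. Let $P$ include each true literal independently with probability $\ell/n$, and no other literal. A draw from $P$ has exactly $\ell$ elements with probability tending to $e^{-\ell}\ell^\ell/\ell!\ge1/(e\sqrt\ell)$, and it is then a uniform $\ell$-subset of $g^*$. For large $\ell$, this probability exceeds $2\cdot2^{-\ell}$. Hence we can couple $I$ with $N$ independent draws from $P$ so that, with high probability, $I$ is among those draws.

5. For large $n$, we have $N\ge(8n)^{7t}\ln(2n)$. By Lemma 1, the empirical distribution of the $N$ draws is $t$-independent with high probability. So $I$ is $t$-regular, and it is also regular for every smaller order.

An algorithm with the guarantee of Theorem 1 would therefore, in the planted case, list a set of at most $n$ literals that matches more than $\frac54\,2^{-\ell}N$ alarms. By step 2, with high probability no such set exists in the null case. This contradicts the hypothesis. □
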